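# Near-Optimal PAC Learning for Multi-Threaded Episodic Tasks with Acyclic State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many episodes are needed to learn an $\varepsilon$-optimal policy for an acyclic decision process whose actions can split the task into subtasks, as in product disassembly. The subtasks evolve independently given their states, with unknown dynamics and rewards. For each state $x$, the agent knows a size $m(x)$, whose total cannot grow in a split. It also knows a bound $\bar v(x)$, non-increasing along transitions, on the total absolute reward obtainable from $x$. Let $x^0$ be the initial state and let $s(x)=\min\{\bar v(x^0),\ \bar v(x)m(x^0)/m(x)\}$. We give an efficient algorithm that uses, up to logarithmic factors,

$$\frac1{\varepsilon^2}\sum_{x:\ s(x)>\varepsilon/8}|\mathcal A(x)|\,\bar v(x)\,s(x)$$

episodes, where $\mathcal A(x)$ is the action set of $x$. This can be exponentially smaller than the number of states. We prove a lower bound that matches it, up to logarithmic factors and the constant in the cutoff, for every choice of the known parameters with at least two actions per state. The returned policy may adapt within an episode, and it can be taken deterministic and stationary if no state can occur twice in an episode. For products with a tree structure and additive value bounds, we obtain bounds that match in the same sense for each individual tree.

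Keywords: Markov Decision Processes, Branching Processes, PAC Learning, Minimax Sample Complexity, Disassembly Planning

## 1 Introduction

We study the following problem. A task starts as a single *item*. An action applied to an item earns a random reward and replaces the item by a random, possibly empty, collection of new items. The episode ends when no item is left. An agent that knows neither the rewards nor the transition laws must find a policy whose expected total reward is within $\varepsilon$ of the optimum. How many episodes does it need?

The question comes from *optimal disassembly planning* [11, 12]. There an episode is the disposal of one returned product. Each artifact is inspected and then refurbished, recycled, discarded or taken apart. This application led Reveliotis and Bountourelis [12] to their probably approximately correct (PAC) algorithm for acyclic state spaces. They analyzed the *single-threaded* case, where an item has at most one successor, and remarked that their method carries over once the bound $\bar v(x)$ on the return from each state is re-evaluated. The resulting episode budget is at least the number $N$ of state-action pairs. Yet a large product supplies many observations at once, so it is not clear that the number of products should grow with $N$ at all.

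The single-threaded problem is now well understood. With $H$ layers of $S$ states, $A$ actions and rewards in $[0,1]$, the minimax number of episodes is $SAH^3/\varepsilon^2$ up to logarithmic factors [2, 3]. Zhang, Chen, Lee and Du [15] attained this rate for all $\varepsilon$, with no additional "burn-in" term, and Zamir et al. [14] address the remaining logarithmic factors. Less is known with several threads. Planning in such processes goes back to Pliska [10], and Hahn et al. [6] prove the asymptotic convergence of Q-learning. The closest finite-sample work is that of Du and Chen [4]. They obtain near-optimal regret, growing with the square root of the number of states, when an item has at most one offspring in expectation. Their actions have a combinatorial structure, so neither model contains the other.

Our main result is that, when size and value bounds are known, a state-action pair should be counted with a weight that reflects the value it puts at stake. Suppose, for instance, that the value bound of an artifact is the sum of the bounds of its parts, and that the whole product has bound 1. Then $N$ is replaced by the value-weighted average, over the parts, of the number of pairs *whose artifact contains that part*. This holds for all $\varepsilon$, with no extra factor for the depth. The agent needs neither the transition structure nor the state-reaching action sequences assumed in [12]. To our knowledge, no earlier guarantee for multi-threaded tasks is sublinear in the number of states.

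Two established methods control the reuse of samples in optimistic learning, and neither directly gives this result. The counting argument of [15] charges for every pair in the model, however small its value. The arguments for Q-learning [7, 16] respect the weights, but lose powers of the depth. We cut each episode into heavy paths, in the manner of Sleator and Tarjan [13]. We use the first method along these paths and the second between them, where only logarithmically many changes can occur. The exploration bonus, inversely proportional to the sample size, follows the "quasi-optimism" of Lee and Oh [8].

Section 2 formalizes the problem and Section 3 states the results. Section 4 develops the algorithm, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 A formal model of multi-threaded tasks

The environment has the following components.

- $X$ is a finite set of *states*, partitioned into layers $X^0=\{x^0\},X^1,\dots,X^L$.
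- $\mathcal A(x)$ is the finite, non-empty set of *actions* at $x$. A *pair* is $e=(x,a)$ with $a\in\mathcal A(x)$, and $N=\sum_x|\mathcal A(x)|$.
- Each pair $(x,a)$ has an unknown distribution of *outcomes* $(r,Y)$. Here $r$ is a reward of either sign, and $Y$ is a finite, possibly empty, multiset of states from layers after that of $x$. The reward and the members of $Y$ may be arbitrarily dependent.

An episode starts with one item in state $x^0$. The agent repeatedly selects a pending item and an action for it. An outcome is drawn independently of the past and observed, and the item is replaced by *children* in the states of $Y$. An *antichain* is a set of items of one episode, none of which descends from another.

The agent knows $X$, the layers, the action sets, and two functions $m:X\to\{1,2,\dots\}$ and $\bar v:X\to(0,\infty)$. Both are largest at $x^0$, where their values are $m_0$ and $v_0$. We assume throughout that the following hold almost surely.

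**(A1)** Every outcome at $x$ satisfies $\sum_{y\in Y}m(y)\le m(x)$.

**(A2)** Every outcome at $x$ satisfies $\bar v(y)\le\bar v(x)$ for $y\in Y$. Whatever actions are taken, the absolute rewards of an item in state $x$ and its descendants sum to at most $\bar v(x)$.

In disassembly, $m(x)$ is the number of parts in the artifact. The single-threaded case is $m\equiv1$. By (A1), the sizes of the items in an antichain sum to at most $m_0$. In particular, a state occurs at most $m_0$ times in an episode.

A *policy* is any rule for conducting one episode, and its *value* is its expected total reward. We call it *stationary* if it is a fixed deterministic map from states to actions. By backward induction, a stationary policy attains the optimal value $V^*$.

**Definition 1:** A *stake function* is a function $s$ on $X$ with $\bar v(x)\le s(x)\le v_0$ and the following property. For every $\tau<v_0$, an antichain whose states all have $s(x)\le\tau$ has total $\bar v$ at most $\tau$. $\diamond$

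**Observation 1:** The function

$$s(x)=\min\{v_0,\ \bar v(x)\,m_0/m(x)\}\tag{1}$$

is always a stake function. Indeed, $s(x)\le\tau<v_0$ gives $\bar v(x)\le\tau m(x)/m_0$, and these bounds sum to at most $\tau$ over an antichain. $\diamond$

Given a stake function, define

$$\Gamma_\tau=\sum_{x:\ s(x)>\tau}|\mathcal A(x)|\,\bar v(x)s(x),\qquad \Gamma=\Gamma_0,\qquad B=\sum_x|\mathcal A(x)|\,\bar v(x).$$

Note that $\Gamma_\tau\le v_0B$.

## 3 PAC learnability and its cost in episodes

**Definition 2:** An algorithm is *$(\varepsilon,\delta)$-PAC with budget $K$* if it uses at most $K$ episodes and, in every environment consistent with its prior knowledge, returns with probability at least $1-\delta$ a policy of value at least $V^*-\varepsilon$. $\diamond$

Below, $0<\varepsilon\le v_0$, $0<\delta<1/2$ and $\ell=\ln(2Nm_0v_0/(\varepsilon\delta))$. All implied constants are absolute.

**Theorem 1** *Assume (A1) and (A2), and let $s$ be a known stake function, such as that of Equation 1.*

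*(i) There is an $(\varepsilon,\delta)$-PAC algorithm with budget $O(\ell^5\,\Gamma_{\varepsilon/8}/\varepsilon^2)$.*

*(ii) Suppose it is known that no state can occur more than $\nu\le m_0$ times in an episode. Then there is an $(\varepsilon,\delta)$-PAC algorithm that follows one stationary policy in each episode, returns a stationary policy, and has budget*

$$O\Big(\ell^5\Big(\frac{\Gamma_{\varepsilon/8}}{\varepsilon^2}+\frac{(\nu-1)B}{\varepsilon}\Big)\Big).$$

*Both algorithms use a number of arithmetic operations polynomial in $N$, $m_0$, $v_0/\varepsilon$ and $\ln(1/\delta)$.*

**Theorem 2** *Fix any states, layers, action sets, $m$ and $\bar v$ as in Section 2, with $|\mathcal A(x)|\ge2$ for all $x$. Let $s$ be given by Equation 1 and let $\varepsilon<v_0/32$. If an algorithm is $(\varepsilon,1/10)$-PAC with budget $K$ for all environments satisfying (A1) and (A2), then*

$$K+1\ \ge\ \frac{\Gamma_{32\varepsilon}}{1024\,(2+\log_2m_0)\,\varepsilon^2}.$$

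Once $\varepsilon<\min_xs(x)/32$, both cutoffs are inactive and the minimax budget is $\Gamma/\varepsilon^2$ up to logarithmic factors. Two special cases show the effect of threads.

- If $m\equiv1$, then $\Gamma=\sum_x|\mathcal A(x)|\bar v(x)^2$. This recovers the rate of [15] up to logarithmic factors, and allows transitions to skip layers.
- If $\bar v$ is proportional to $m$, then $\Gamma=v_0\sum_x|\mathcal A(x)|\bar v(x)$, and the bounds match for all $\varepsilon<v_0/32$. The cost of a pair is now linear in its value bound rather than quadratic.

Some extra term is unavoidable in Theorem 1(ii). Let $x^0$ yield $\nu=m_0$ copies of one of $S$ states, chosen uniformly. Let each of these have size 1, bound $1/\nu$, and two terminal actions that pay $1/\nu$ and $0$ in unknown order. Then $\Gamma=O(1+S/\nu)$. A stationary policy must guess at every state it has not seen, so it needs $\Omega(S)$ episodes for small constant $\varepsilon$ and $\delta$.

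The last result concerns a given product. A *product tree* is a known rooted tree with $n$ leaves, the parts, in which every internal node has at least two children. The size $m(u)$ of a node is its number of parts, and $\bar v(u)$ is the sum of their bounds. A state is a node together with one of $Q$ quality classes. Every such state has $A\ge2$ terminal actions, which produce no children. An internal node has one more action, which yields its children with qualities drawn from an unknown joint law. The state $x^0$ has the size and bound of the root, and a single action that yields the root in a random quality. Let $F(t)$ be the total $\bar v$ of the nodes at depth $t$, the root having depth 1, and put

$$T_\tau=QA\sum_{t:\ F(t)>\tau}F(t)^2 .$$

**Theorem 3** *For every product tree, under (A2), there is an $(\varepsilon,\delta)$-PAC algorithm that returns a stationary policy and has budget $O(\ell^5T_{\varepsilon/8}/\varepsilon^2)$. For $\varepsilon<v_0/32$, every $(\varepsilon,1/10)$-PAC algorithm for that tree has $K+1=\Omega\big(T_{32\varepsilon}/(\varepsilon^2\ln 2n)\big)$.*

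For a tree of height $O(\log n)$, the number of products needed is therefore polylogarithmic in $n$, although there are more than $n$ states.

## 4 Developing a near-optimal learning algorithm

In all proofs we rescale so that $v_0=1$. We first bound the regret over a given number $K$ of episodes, and then convert this to a PAC guarantee. We shall use the following consequence of $e^u\le1+u+u^2$ for $|u|\le1$:

$$E\zeta=0,\quad |t\zeta|\le1\quad\Longrightarrow\quad Ee^{t\zeta}\le e^{t^2E\zeta^2}.\tag{2}$$

### 4.1 Describing the algorithm

Let $w(x)$ be the smallest power of two that is at least $\max\{\bar v(x),1/N\}$. The *class* of $x$ is $(w(x),\lfloor\log_2m(x)\rfloor)$. Its *rank* is

$$\log_2(1/w(x))+\lfloor\log_2m_0\rfloor-\lfloor\log_2m(x)\rfloor .$$

Ranks lie in $\{0,\dots,D-1\}$, where $D=\lfloor\log_2N\rfloor+\lfloor\log_2m_0\rfloor+1$. A child is *heavy* if it has the class of its parent, and *light* otherwise.

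**Observation 2:** An item has at most one heavy child, since two would violate (A1). A light child has strictly larger rank than its parent, since neither coordinate of the class can increase. Hence an episode splits into *runs*. A run is a path of items of one class that starts at a *head*, which is the initial item or a light child, and follows heavy children. $\diamond$

Set

$$J=1+\lfloor3D\ln(Km_0)\rfloor,\qquad \iota=\ln(8N^2JKm_0).$$

Let $\theta(x)$ be the smallest power of two that is at least $\max\{s(x),1/N\}$. It takes at most $D$ values. For each value $\theta$ that it takes, put

$$B_\theta=\sum_{x:\ \theta(x)=\theta}|\mathcal A(x)|w(x),\qquad \lambda_\theta=\min\Big\{\frac1{128D},\sqrt{\frac{B_\theta J\iota}{K\theta}}\Big\}.$$

Finally let $\kappa(x)=\lambda_{\theta(x)}/w(x)$ and $\Lambda=\sum_\theta\theta\lambda_\theta$. We omit the argument of $w$ and $\kappa$ when it is clear. We have

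$$\sum_\theta B_\theta\le2B+2\le4B,\qquad \sum_\theta\theta B_\theta\le4\Gamma+2\le6\Gamma,\tag{3}$$

because the states with $\bar v(x)<1/N$ contribute at most 2 to either sum, and $B,\Gamma\ge1$.

A visit to a pair produces a *record* $(y,Z)$. Here $y$ is the state of the heavy child, or $\bot$ if there is none, and $Z$ estimates the rest of the return. The records of each pair fill consecutive *blocks* of sizes

$$n_1=D,\qquad n_{j+1}=\lfloor(1+1/D)n_j\rfloor .$$

We have $n_{j+1}\ge(1+\frac1{2D})n_j\ge e^{1/(3D)}n_j$, and a pair is visited at most $Km_0$ times. So at most $J$ of its blocks are ever filled.

When a full block is *closed*, the algorithm stores its states $y_1,\dots,y_{n_j}$. It also stores the sum of its values $Z$, rounded up to a multiple $z$ of $w$. From the last closed block of $e=(x,a)$ it computes

$$\hat Q(e)=\frac1{n_j}\Big(z+\sum_i\hat V(y_i)+\frac\iota\kappa\Big),\qquad \hat V(x)=\Big[\max_a\hat Q(x,a)\Big]_{-w}^{w}.\tag{4}$$

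The brackets denote truncation to $[-w,w]$. We set $\hat V(\bot)=0$, and $\hat Q(e)=\infty$ if $e$ has no closed block. The restriction of $\hat V$ to a class is the *table* of that class.

> **Main loop.** Start with $\hat Q=\infty$ and $\hat V=w$. In each of $K$ episodes, call Run on the initial item. In *concurrent mode*, call Update on every class after each episode.
>
> **Run**(head).
>
> 1. Let $v$ be the current value of $\hat V$ at the state of the head.
> 2. Starting at the head and following heavy children, do the following for each item.
>    - (a) Apply the first action that maximizes $\hat Q$, and observe $(r,Y)$.
>    - (b) Call Run on each light child in turn. Let $Z$ be $r$ plus the returned values, truncated to $[-w,w]$.
>    - (c) Add $(y,Z)$ to the open block of the pair, unless that block is full.
> 3. In *sequential mode*, call Update on the class of the run.
> 4. Return $v$.
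>
> **Update**(class). Close every full block of the class and open the next one. Recompute its table by Equation 4, from the last layer to the first.

Figure 1: The learning algorithm

**Observation 3:** Nested calls involve only larger ranks, so the table of a class does not change during a run of that class. A run visits each pair at most once, so in sequential mode every visit is recorded. In concurrent mode, each episode follows a stationary policy, and each pair has at most $J(\nu-1)$ unrecorded visits. To treat both modes together, we set $\nu=1$ in sequential mode. $\diamond$

For the analysis, we draw in advance an independent, identically distributed *stack* of outcomes for each pair. Recorded visits use successive entries, and unrecorded visits use separate samples. Block $j$ of a pair is then a fixed segment of its stack.

### 4.2 Introducing a risk-adjusted benchmark

Define $W$ backwards by $W(x)=\max_a\operatorname{ess\,sup}\big(|r|+\sum_{y\in Y}W(y)\big)$. By independence, $W(x)$ is the essential supremum of the total absolute reward from $x$ under the maximizing actions. Hence $W\le\bar v\le w$.

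Define also, backwards,

$$\xi_e=r+\sum_{y\in Y}U(y),\qquad U(x)=\max_{e=(x,a)}\{\mu_e-\kappa\sigma_e^2\},$$

where $\mu_e$ and $\sigma_e^2$ are the mean and variance of $\xi_e$. The *gap* of $e$ is

$$g_e=U(x)-\mu_e+\kappa\sigma_e^2\ \ge 0 .$$

By induction, $|\xi_e|\le W(x)$ and $|U(x)|\le W(x)$. Indeed, $\sigma_e^2\le W^2-\mu_e^2\le2W(W+\mu_e)$ and $2\kappa W\le1$, so $\mu_e-\kappa\sigma_e^2\in[-W,W]$. In particular, $g_e\le2w$.

**Lemma 1** *For an episode conducted by any policy, with sums taken over its items,*

$$E\sum\kappa\sigma_e^2\le2\Lambda+\tfrac1{32}E\sum g_e,\qquad V^*-E\sum r\le2\Lambda+E\sum g_e .$$

Proof: Let $\Phi=U^2/W$, with $\Phi=0$ where $W=0$. Suppose $W(x)>0$. The Cauchy–Schwarz inequality gives

$$\xi_e^2\le\Big(|r|+\sum_yW(y)\Big)\Big(|r|+\sum_y\Phi(y)\Big)\le W(x)\Big(|r|+\sum_y\Phi(y)\Big).$$

Since $|U(x)-\mu_e|\le g_e+\kappa\sigma_e^2$, we also have $\mu_e^2\ge U(x)^2-2W(x)(g_e+\kappa\sigma_e^2)$. Therefore

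$$\frac{\sigma_e^2}{w}\le\frac{\sigma_e^2}{W(x)}\le E\Big[|r|+\sum_y\Phi(y)\Big]-\Phi(x)+2g_e+2\kappa\sigma_e^2 .$$

As $2\kappa\le1/(2w)$, this yields

$$\frac{\sigma_e^2}{w}\le2\Big(E\Big[|r|+\sum_y\Phi(y)\Big]-\Phi(x)\Big)+4g_e .\tag{5}$$

When $W(x)=0$, every term of Equation 5 vanishes.

Fix $\theta$, and sum Equation 5 over the items with $\theta(x)=\theta$ and all their descendants. Whether an item belongs to this set is known before it is processed. The $\Phi$ terms telescope to a non-positive quantity. The absolute rewards sum to at most $\theta$: for $\theta=1$ this is (A2), and for $\theta<1$ it follows from Definition 1 applied to the topmost items of the set. Hence

$$E\sum_{\theta(x)=\theta}\sigma_e^2/w\le2\theta+4E\sum g_e .$$

Multiplying by $\lambda_\theta$, summing, and using $\sum_\theta\lambda_\theta\le1/128$ gives the first claim.

Summing $\xi_e-U(x)$ over all items gives $\sum r-U(x^0)$. Thus

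$$E\sum r=U(x^0)+E\sum(\kappa\sigma_e^2-g_e).$$

For an optimal policy, this identity and the first claim give $V^*\le U(x^0)+2\Lambda$. For any policy, it gives $E\sum r\ge U(x^0)-E\sum g_e$. The second claim follows. $\diamond$

### 4.3 Controlling the estimation errors

Let $\mathcal G$ be the event that, for every pair $e$ and every $j\le J$, the values $\xi_i$ of $\xi_e$ in block $j$ of its stack satisfy

$$\Big|\sum_i(\xi_i-\mu_e)\Big|\le n_j\kappa\sigma_e^2+\iota/\kappa .\tag{6}$$

**Lemma 2** *The event $\mathcal G$ fails with probability at most $1/(4NKm_0)$. On $\mathcal G$, at all times, $\hat Q(e)\ge\mu_e-\kappa\sigma_e^2$ for all $e$, and $\hat V\ge U$.*

Proof: Equation 2 with $t=\pm\kappa$, Markov's inequality and a union bound give failure probability at most $2NJe^{-\iota}$, which is the stated value.

On $\mathcal G$ we use induction over the updates and, within an update, backward induction over the layers. The claims hold initially. For a record $i$, the number $r+\sum_{y\text{ light}}U(y)$ lies in $[-w,w]$, and the values returned for the light children came from earlier tables. So $Z_i$ is at least this number, and $Z_i+\hat V(y_i)\ge\xi_i$. Equations 4 and 6 give $\hat Q(e)\ge\mu_e-\kappa\sigma_e^2$. Maximizing over the actions and using $U\le w$ gives $\hat V(x)\ge U(x)$. $\diamond$

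We also need to bound the over-estimation caused by evaluating a table on old samples. The tables depend on those samples through the agent's choices. The next lemma adapts the counting idea of [15]. All other classes affect a given class only through the order in which its blocks close and the rounded sums $z$. Its cost therefore involves only its own pairs.

Fix a class $c$ with $N_c$ pairs and common value $w$. For a table $f$, let $\Delta_f=(f-U)_+\in[0,2w]$, with $\Delta_f(\bot)=0$. Let $P_e\Delta_f$ and $\operatorname{Var}_e\Delta_f$ be the mean and variance of $\Delta_f$ at the heavy child of a fresh outcome of $e$. For block $j$ of $e$, set

$$\Psi_{e,j}(f)=\sum_{i=1}^{n_j}\big(\Delta_f(y_i)-P_e\Delta_f\big)-\frac{n_j\operatorname{Var}_e\Delta_f}{8Dw}.$$

Let $M_{e,j}$ be the maximum of $\Psi_{e,j}(f)_+$ over all tables $f$ that the class ever holds.

**Lemma 3** *With the sum taken over the closed blocks of class $c$, $\ E\sum M_{e,j}\le16DJ\iota\,N_cw$.*

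Proof: Consider lists of entries $(e,z)$, where $e$ is a pair of the class and appears at most $J$ times, and $z/w$ is an integer of absolute value at most $Km_0$. The $j$th entry with pair $e$ stands for the closing of its block $j$ with sum $z$. Through Equation 4, each prefix of a list defines a table as a function of the stacks. The value of this table at $y$ depends only on the stacks at $y$ and in later layers.

A *script* is such a list in which every entry is either skipped or labeled with a prefix of the list. Its *score* is the sum of $\Psi_{e,j}(f)$ over the labeled entries, where $f$ is the table of the label. The number of scripts is at most

$$\big(1+N(2Km_0+1)(NJ+2)\big)^{N_cJ}\le e^{2N_cJ\iota}.$$

The actual sequence of closings is one of the lists, and every actual table is defined by one of its prefixes. Hence $\sum M_{e,j}$ is at most the largest score.

Now fix a script and put $t=1/(8Dw)$. Condition on the stacks of all layers after a given layer. This fixes the terms of the score that belong to those later layers. It also fixes the values of $\Delta_f$ used by the terms of the given layer. These terms involve disjoint blocks, so they are independent, and each satisfies $Ee^{t\Psi}\le1$ by Equation 2. Integrating out the layers from first to last gives $Ee^{t\cdot\text{score}}\le1$.

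By Jensen's inequality, the expected largest score is at most $t^{-1}\ln E\sum_{\text{scripts}}e^{t\cdot\text{score}}\le 2N_cJ\iota/t$. $\diamond$

### 4.4 Establishing the regret bound

For each item, let $\Delta$ denote $\Delta_f$ for the table in force during its run. Let $d$ be the sum of $\Delta$ over its light children, each evaluated with the table of that child's run. With sums over all $K$ episodes, define for each class $c$

$$H_c=E\sum_{\text{heads in }c}\Delta(x),\qquad L_c=E\sum_{\text{items in }c}d,$$

$$G_c=E\sum_{\text{items in }c}g_e,\qquad S_c=E\sum_{\text{items in }c}\kappa\sigma_e^2 .$$

The next lemma says that a class passes on the over-estimation it receives with a gain of at most $\gamma=(1+1/D)^2$.

**Lemma 4** *There are numbers $\Xi_c\ge0$ such that $H_c+G_c\le\gamma\,(L_c+2S_c+\Xi_c)$ for every class, and*

$$\sum_c\Xi_c\le6J\iota\sum_\theta\frac{B_\theta}{\lambda_\theta}+O\big(DJ\iota+J(\nu-1)\big)B .$$

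Proof: For an item with pair $e=(x,a)$, put

$$b=\Delta(x)+g_e-P_e\Delta\ \le4w .$$

All sums below are over the items of class $c$, and $y$ denotes the heavy child. The table is fixed during a run, so $\Delta(x)-\Delta(y)$ telescopes along it. This gives

$$E\sum b=H_c+G_c .$$

In the same way $\sum\Delta(y)^2\le\sum\Delta(x)^2$, so

$$E\sum\operatorname{Var}_e\Delta\le E\sum\big(\Delta(x)^2-(P_e\Delta)^2\big)\le4w\,E\sum b_+ .\tag{7}$$

Suppose that $\mathcal G$ holds and that the item is recorded in block $j+1$ of $e$, with $j\ge1$. By Lemma 2, truncation from below is inactive. Thus $\hat V(x)\le\hat Q(e)$, and each record $i$ of block $j$ satisfies

$$Z_i+\hat V(y_i)\le\xi_i+d_i+\Delta(y_i).$$

Also $\Delta(x)+g_e=\hat V(x)-\mu_e+\kappa\sigma_e^2$. Rounding adds at most $w\le\iota/\kappa$ to $z$. Equations 4 and 6 and the definition of $M_{e,j}$ therefore give

$$b\ \le\ 2\kappa\sigma_e^2+\frac1{n_j}\Big(\sum_{i\in\text{block }j}d_i+\frac{3\iota}\kappa+M_{e,j}\Big)+\frac{\operatorname{Var}_e\Delta}{8Dw}.\tag{8}$$

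The right side is non-negative, so it also bounds $b_+$.

For items in a first block, for unrecorded items, and for all items when $\mathcal G$ fails, we use $b_+\le4w$. Block $j+1$ has at most $(1+1/D)n_j\le2n_j$ items. Summing Equation 8 and applying Equation 7 and Lemma 3, we get

$$E\sum b_+\le2S_c+\Big(1+\frac1D\Big)L_c+\Xi_c+\frac1{2D}E\sum b_+ ,$$

where

$$\Xi_c=\sum_{e\text{ in }c}\frac{6J\iota}\kappa+\big(32DJ\iota+4D+4J(\nu-1)\big)N_cw+4N_cKm_0\Pr(\mathcal G\text{ fails}).$$

Since $(1-\frac1{2D})^{-1}\le1+\frac1D$, the first claim follows. The second follows from Equation 3 and Lemma 2. $\diamond$

**Proposition 1** *With $\ell_K=\ln(2Nm_0K)$, the expected total reward of the algorithm of Figure 1 falls short of $KV^*$ by*

$$O\big(\ell_K^2\sqrt{K\Gamma}+\ell_K^4B+\ell_K^2(\nu-1)B\big).$$

Proof: Every light child is a head of larger rank than its parent. Hence

$$\sum_c\gamma^{\operatorname{rank}(c)+1}L_c\le\sum_c\gamma^{\operatorname{rank}(c)}H_c .$$

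Multiply the inequality of Lemma 4 by $\gamma^{\operatorname{rank}(c)}$ and sum over the classes. Write $G,S,\Xi$ for the totals of $G_c,S_c,\Xi_c$. Using $\gamma^D\le e^2$ and Lemma 1, we obtain

$$G\le e^2(2S+\Xi)\le e^2\big(4K\Lambda+G/16+\Xi\big).$$

As $e^2/16<1/2$, we have $G=O(K\Lambda+\Xi)$. By Lemma 1, the regret is at most $2K\Lambda+G$.

The choice of $\lambda_\theta$, the Cauchy–Schwarz inequality and Equation 3 give

$$K\Lambda+J\iota\sum_\theta\frac{B_\theta}{\lambda_\theta}\le2\sum_\theta\sqrt{K\theta B_\theta J\iota}+128DJ\iota\sum_\theta B_\theta=O\big(\sqrt{DJ\iota K\Gamma}+DJ\iota B\big).$$

Finally, $D$ and $\iota$ are $O(\ell_K)$, and $J=O(\ell_K^2)$. $\diamond$

### 4.5 Establishing the PAC guarantee

Proof of Theorem 1: Let $\tau=\varepsilon/8$. Form a *reduced task* by discarding every item with $s(x)\le\tau$, together with its descendants. In the real task these items are processed but otherwise ignored. By Definition 1 and (A2), their absolute rewards total at most $\tau$. So a policy that is $3\varepsilon/4$-optimal for the reduced task is $\varepsilon$-optimal for the real one, however it treats the discarded items. In particular, a stationary policy can be extended to a stationary policy.

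The reduced task satisfies the same assumptions. Its value of $\Gamma$ is $\Gamma_\tau$, and its value of $B$ is at most $\min\{B,\Gamma_\tau/\tau\}$. Run the algorithm on it, in sequential mode for (i) and in concurrent mode for (ii), with

$$K=\big\lceil C\ell^4\big(\Gamma_\tau/\varepsilon^2+(\nu-1)B/\varepsilon\big)\big\rceil .$$

For a large enough constant $C$, Proposition 1 bounds the expected regret per episode by $\varepsilon/8$.

Choose $k\in\{1,\dots,K\}$ uniformly. Let the *candidate* be the policy that conducts an episode as the algorithm would from its stored state at the start of episode $k$. In concurrent mode this policy is stationary. By Markov's inequality, it is $\varepsilon/4$-optimal for the reduced task with probability at least $1/2$.

Generate $R=\lceil\log_2(2/\delta)\rceil$ independent candidates. Run each for $\lceil32\varepsilon^{-2}\ln(4R/\delta)\rceil$ episodes, and select the one with the largest sample mean in the reduced task. With probability at least $1-\delta/2$, some candidate is $\varepsilon/4$-optimal. By Hoeffding's inequality, with probability at least $1-\delta/2$, all sample means are accurate to $\varepsilon/4$. On both events the selected policy is $3\varepsilon/4$-optimal for the reduced task.

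Since $\Gamma_\tau\ge1$, the total budget is as stated. Each update is one pass over the stored data, which gives the bound on the computation. $\diamond$

## 5 Establishing the lower bounds

Both proofs use change-of-measure arguments of the kind familiar from bandit problems [1, 9]. For $0\le\eta\le1/2$, the Kullback–Leibler divergence of a fair sign from a sign with mean $\eta$ is $-\frac12\ln(1-\eta^2)\le\eta^2$. We assess the returned policy in one further *evaluation episode*, so the bounds also cover policies that keep adapting.

### 5.1 Arbitrary sizes and value bounds

Proof of Theorem 2: For each state with $s(x)>32\varepsilon$, let $k(x)$ be the largest power of two not exceeding $s(x)/\bar v(x)$. Then $1\le k(x)\le m_0$ and $k(x)\bar v(x)>s(x)/2$. Put $x^0$ in a group of its own, and group the other such states by $k(x)$. There are at most $2+\log_2m_0$ groups. So some group $\mathcal X$, with common value $k$, satisfies

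$$\Gamma':=k\sum_{x\in\mathcal X}|\mathcal A(x)|\bar v(x)^2\ \ge\ \frac{\Gamma_{32\varepsilon}}{2(2+\log_2m_0)}.$$

Put $\alpha=8\varepsilon$ and, for $x\in\mathcal X$,

$$p_x=\frac{k|\mathcal A(x)|\bar v(x)^2}{\Gamma'},\qquad \eta_x=\frac{\alpha}{k\bar v(x)}\le\frac12 .$$

Every action at $x^0$ pays nothing and fills $k$ *slots* with states drawn independently from $p$. If $\mathcal X=\{x^0\}$, the initial item is itself the only slot. At $x\in\mathcal X$, every action is terminal and pays $\pm\bar v(x)$. Its mean is zero, except for one action $a_x$ whose mean is $\eta_x\bar v(x)=\alpha/k$. The actions $a_x$ are chosen independently and uniformly. The remaining states are terminal and pay nothing.

Since $km(x)\le m_0$ and $k\bar v(x)\le1$ on $\mathcal X$, assumptions (A1) and (A2) hold. Every policy has value in $[0,\alpha]$, and $V^*=\alpha$.

Fix a slot of the evaluation episode and condition on its state being $x$. Consider the history up to the choice of its action. Compare with the reference environment in which all actions at $x$ have mean zero. There, the slot receives $a_x$ with probability $1/|\mathcal A(x)|\le1/2$, and the expected number of earlier visits to $x$ is at most $(K+1)kp_x$. By the chain rule, the divergence of the reference history from the true one, averaged over $a_x$, is at most

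$$\frac{(K+1)kp_x\eta_x^2}{|\mathcal A(x)|}=\frac{(K+1)\alpha^2}{\Gamma'} .$$

Suppose $K+1\le\Gamma'/(8\alpha^2)$. By the inequalities of Pinsker and Jensen, the slot receives $a_x$ with probability at most $1/2+1/4$. The expected value of the returned policy is then at most $3\alpha/4$. The PAC property requires at least $0.9(\alpha-\varepsilon)>3\alpha/4$. Hence $K+1>\Gamma'/(512\varepsilon^2)$. $\diamond$

### 5.2 A given product tree

Proof of Theorem 3: For the upper bound, set $s(x^0)=1$, and set $s=F(t)$ at the states of nodes of depth $t$. The function $F$ is non-increasing. An antichain of items at depths $t$ or more consists of disjoint artifacts, so its total $\bar v$ is at most $F(t)$. Thus $s$ is a stake function, and $\Gamma_\tau=O(T_\tau)$ for $\tau<1$. No state can occur twice in an episode, so Theorem 1(ii) applies with $\nu=1$.

For the lower bound, choose $t$ to maximize $tF(t)^2$ among the depths with $F(t)>32\varepsilon$, and write $F=F(t)$. The tree has at most $n$ levels, so

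$$T_{32\varepsilon}\le QA\,tF^2(1+\ln n).$$

It suffices to prove $K+1=\Omega(QAtF^2/\varepsilon^2)$.

If $At<32$, apply the construction of Section 5.1 to the terminal actions at the $Q$ states of the root, with $k=1$ and zero rewards elsewhere. It gives $K+1>QA/(512\varepsilon^2)$, which is enough.

Now let $At\ge32$. Put $\rho=1/(At)$ and $\eta=4\varepsilon/F\le1/2$. For a node $u$ of depth at most $t$, let $\omega(u)$ be the total $\bar v$ of the depth-$t$ nodes in its subtree. For deeper nodes let $\omega(u)=0$.

The root receives a uniform quality, which all its descendants inherit. Non-terminal actions pay nothing. A terminal pair $e$ at node $u$ pays $\pm\omega_e$, where $\omega_e=\omega(u)$. Each terminal pair is independently *good* with probability $\rho$. Its mean is $\eta\omega_e$ if it is good, and zero otherwise. Assumption (A2) holds because $\omega\le\bar v$ and $\bar v$ is additive.

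The terminal pairs used in one episode have total weight $\sum\omega_e\le F$, so all policies have value in $[0,\eta F]$. Consider the policy that disassembles until it meets a good pair, and then uses it. The path to each depth-$t$ node offers $At$ terminal pairs, so

$$EV^*\ge\big(1-(1-\rho)^{At}\big)\eta F\ge(1-1/e)\,\eta F .$$

The PAC property therefore requires the returned policy to have expected value at least

$$(1-1/e)\eta F-\varepsilon-\eta F/10>\eta F/4 .\tag{9}$$

For a terminal pair $e$, let $n_e$ be the number of times it is used during learning. Let $C_e$ be the event that it is used in an evaluation episode whose quality is that of $e$. Compare the laws of the history, up to that use or the end of the episode, given that $e$ is good and given that it is not. The squared Hellinger distance $\sum(\sqrt p-\sqrt q)^2$ is at most the divergence, which gives

$$\Pr(C_e\mid\text{good})\le2\Pr(C_e\mid\text{not good})+2\eta^2E[n_e\mid\text{not good}]\le4\Pr(C_e)+4\eta^2En_e .$$

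We have $\sum_e\omega_e\Pr(C_e)\le QF$ and $\sum_e\omega_eEn_e\le KF$. Hence the expected value of the returned policy is

$$\frac{\eta\rho}Q\sum_e\omega_e\Pr(C_e\mid\text{good})\le4\rho\,\eta F\Big(1+\frac{\eta^2K}Q\Big).$$

Since $\rho\le1/32$, this contradicts Equation 9 unless

$$K>\frac{Q}{32\rho\eta^2}=\frac{QAtF^2}{512\,\varepsilon^2}.\qquad\diamond$$

## 6 Conclusions

For acyclic multi-threaded tasks with known size and value bounds, the number of episodes needed for PAC learning is governed by the weighted count $\sum_x|\mathcal A(x)|\bar v(x)s(x)$ rather than by the number of states. For a tree-structured product with additive bounds, it is governed by the sum, over the depths, of the squared value lying at each depth. A large balanced product can thus be learned from a number of returned units that is polylogarithmic in its number of parts.

Several questions remain. The logarithmic factors have not been optimized. The algorithm stores sampled transitions, so it is closer to the model-based approach of Fiechter [5] than to the "direct" one of [12], and we do not know whether a direct algorithm attains the same bound for all $\varepsilon$. When states can repeat within an episode, the exact extra cost of returning a stationary policy is open. Finally, Theorem 3 treats only trees. Products with alternative disassembly sequences and shared subassemblies are covered by Theorem 1, but we have no matching lower bound for each such structure.
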